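\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\op}[1]{\left\|#1\right\|_{2,op}}
\newtheorem*{hyp}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\title[Risk bounds for kriging on graphs]{A short proof of the risk bounds for kriging on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Espinasse and Loubes bounded the error of kriging a Gaussian process on a graph when the spectral density is estimated and only a window of the graph is observed. We give a short, self-contained proof based on the normal equations and one commutator estimate. It yields smaller constants than the original computation and closes a gap in it. We also correct an exponent in the original statement.
\end{abstract}

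\maketitle

\section*{Introduction}

When data are attached to the vertices of a network, a missing value can be predicted from the values around it. Kriging does this by orthogonal projection (see \cite{Cressie}). In practice the covariance must be estimated and only part of the network is seen, and each of these restrictions causes an error. Espinasse and Loubes \cite{EL} bounded both errors for the Gaussian processes of \cite{EGL2}, whose covariance is a function $f$ of the adjacency operator. Their argument, which extends the one for time series in \cite{EGL1}, is the only earlier proof known to us. It compares inverses of covariance blocks, passes to the inverse of the full covariance by a Schur complement, and expands $1/f$ in a power series.\vskip .1in

The proof given here needs none of these three steps. By the normal equations, each of the two squared errors is a scalar product $\langle e,Tw\rangle$, where $e$ holds the coefficients of the error and $w$ those of a kriging residual. For the estimation error, $T$ is the difference between the true and the estimated covariance. For the window error, $T$ is the commutator of the covariance with a cutoff function. In both cases the norm of $T$ is bounded directly from the assumptions.\vskip .1in

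The ingredients are classical. Orthogonality is used as in the lemmas of C\'ea and Strang for Galerkin methods \cite[Chapters 26--27]{EG}. Commuting an operator with a function of position in order to obtain decay is an idea found in Combes and Thomas \cite{CT} and Jaffard \cite{Jaffard}. It is developed systematically by Gr\"ochenig and Klotz \cite[Section 3.1]{GK}, where our bound for the commutator of a power also appears. Piecewise linear cutoffs are standard too; see \cite{Wittig} for a recent use. Related truncation estimates are Baxter's inequality \cite{Baxter} and the finite section bounds of \cite{GRS}. Our contribution is to combine these ideas in the setting of \cite{EL}. No result from these works is assumed.\vskip .1in

Section~\ref{s:not} describes the model and the risk. Section~\ref{s:ind} contains the main theorem, in which $f$ is estimated from an independent sample, and compares it with the statement in \cite{EL}. Section~\ref{s:blind} treats a single sample. The lemmas are proved in the Appendix.

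\section{Notations and definitions}\label{s:not}

\subsection{Gaussian processes on a graph}

Consider an undirected graph with countably infinite vertex set $G$, degrees at most $d_{\max}$, and path distance $d_G$. Write $i\sim j$ when $i$ and $j$ are neighbors. The scalar product and the norm of $l^2(G)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$, and the operator norm is $\op{\cdot}$. For a matrix $T$ indexed by $G$,
\begin{equation}\label{e:local}
|T_{ij}|\le\frac{\delta}{d_{\max}}\mathbf 1_{i\sim j}\ \text{ for all } i,j
\quad\Longrightarrow\quad \op{T}\le\delta ,
\end{equation}
because $\sum_{i\sim j}|u_i||v_j|\le d_{\max}\|u\|_2\|v\|_2$ by the Cauchy--Schwarz inequality.

Let $A_{ij}=\mathbf 1_{i\sim j}/d_{\max}$ be the normalized adjacency operator or, more generally, let $A$ be any real symmetric matrix with $|A_{ij}|\le\mathbf 1_{i\sim j}/d_{\max}$. Then $\op{A}\le1$. For a bounded real Borel function $g$ on the spectrum $\Sp(A)$, put $\K(g)=g(A)$. The spectral theorem gives $\op{\K(g)}\le\|g\|_\infty$, the supremum being taken on $\Sp(A)$, and
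\begin{equation}\label{e:spec}
m\le g\le M\quad\Longrightarrow\quad
m\|u\|_2^2\le\langle u,\K(g)u\rangle\le M\|u\|_2^2\quad\text{for all } u\in l^2(G).
\end{equation}
We write $\K_{UV}(g)$ for the block with rows in $U$ and columns in $V$, and $\K_V(g)$ for $\K_{VV}(g)$. When $m>0$ in \eqref{e:spec}, every $\K_V(g)$ is invertible on $l^2(V)$.

Let $X=(X_i)_{i\in G}$ be a centered Gaussian process with covariance $\Gamma=\K(f)$, where the \emph{spectral density} $f$ is continuous and positive on $\Sp(A)$. For $u\in l^2(G)$ the series $u^TX=\sum_iu_iX_i$ converges in mean square, and
$$\E\big[(u^TX)^2\big]=\langle u,\Gamma u\rangle=:\|u\|_\Gamma^2 .$$

\subsection{The prediction problem}

The values of $X$ are missing on a finite set $B$, and $O=G\setminus B$. Let $(G_p)$ be an increasing sequence of vertex sets containing $B$. Put
$$O_p=O\cap G_p,\qquad m_p=\frac1{d_G(B,G\setminus G_p)},$$
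and suppose that $m_p\to0$.\footnote{The definitions of $A$ and $m_p$ in \cite{EL} are printed with $\mathbf 1_{i=j}$ and with $G\setminus O_p$, a set that contains $B$. We use the intended ones; our $m_p$ is the one in the proof of Lemma~2 there. All references to \cite{EL} are to the arXiv version.}
We want to predict $Z_B=a_B^TX_B$, where $a_B\in\mathbb R^B$ and $\|a_B\|_2=1$. The kriging predictor based on a set $V\subset O$ and a density $g$ is
$$P_{[X_V]}(g)Z_B=a_B^T\K_{BV}(g)\K_V(g)^{-1}X_V .$$
As in \cite{EL}, an estimator $\hat f_N$ of $f$ is given, together with a rate $r_N\to0$.

\begin{hyp}[Rate of estimation]
$\E\big[\|\hat f_N-f\|_\infty^q\big]^{1/q}\le r_N$ for $q=2$ and $q=4$.
\end{hyp}

The ideal predictor, the windowed predictor and the plug-in predictor are
$$\tilde Z_B=P_{[X_O]}(f)Z_B,\qquad
\bar Z_B=P_{[X_{O_p}]}(f)Z_B,\qquad
\hat Z_B=P_{[X_{O_p}]}(\hat f_N)Z_B .$$
No procedure can remove the error $Z_B-\tilde Z_B$. The rest of the error is measured by the risk
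$$\mathcal R_{N,p}=\sup_{\|a_B\|_2=1}\E\big[(\bar Z_B-\hat Z_B)^2\big]^{1/2}
+\sup_{\|a_B\|_2=1}\E\big[(\bar Z_B-\tilde Z_B)^2\big]^{1/2},$$
whose two parts we call the variance term and the bias term.

\section{Prediction with an independent sample}\label{s:ind}

In this section $\hat f_N$ is computed from a copy $Y$ of the process that is independent of $X$. (If $O_p$ is infinite, the series defining $\hat Z_B$ is summed conditionally on $Y$.) The assumptions are those of \cite{EL}, with constants $0<m\le M$.

\begin{hyp}[A1] $m\le f\le M$ on $\Sp(A)$. \end{hyp}

\begin{hyp}[A2] $m\le \hat f_N\le M$ on $\Sp(A)$, for every $N$. \end{hyp}

\begin{hyp}[A3] $f(x)=\sum_{k\ge0}f_kx^k$ on the closed unit disk, with $\sum_k k|f_k|\le M$. \end{hyp}

\begin{thm}\label{t:ind}
If $\hat f_N$ is computed from the independent sample and (A1), (A2), (A3) hold, then for all $N$ and $p$,
$$\mathcal R_{N,p}\le\frac{\sqrt M}{m}\,r_N+\frac{M^{3/2}}{m}\,m_p .$$
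\end{thm}

To compare this with \cite[Theorem 1]{EL}, consider the inequality
\begin{equation}\label{e:EL}
\mathcal R_{N,p}\le\frac{\sqrt M(m+M)}{m^2}\,r_N+C_j\,m_p,
\end{equation}
where
$$C_j=\frac M{m^j}\Big(\frac{M^{5/2}}m+M^{3/2}\Big)=\frac{M(m+M)}{m^j}\cdot\frac{M^{3/2}}m .$$
The computation in \cite{EL} ends with $j=2$, whereas the theorem there is printed with $j=4$.

Theorem~\ref{t:ind} implies \eqref{e:EL} with $j=2$ in all cases, and improves both constants by a factor of at least $2$. It implies \eqref{e:EL} with $j=4$ whenever $m^4\le M(m+M)$, in particular for $m\le\sqrt2$. Some restriction is unavoidable for $j=4$: multiplying $f$, $m$ and $M$ by $c$ multiplies the bias term by $c^{1/2}$, but $C_4$ by $c^{-3/2}$. In Section~\ref{s:compl} we give an explicit counterexample to the printed inequality, and show that it nevertheless holds for all $m$ and $M$ once $p$ is large.

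\begin{proof}
The theorem is the sum of the next two bounds, which are proved in the Appendix.

\begin{lem}\label{l:var}
Under (A1) and (A2), with an independent sample, for every unit vector $a_B$,
$$\E\big[(\bar Z_B-\hat Z_B)^2\big]^{1/2}\le\frac{\sqrt M}{m}\,r_N .$$
\end{lem}

\begin{lem}\label{l:bias}
Under (A1) and (A3), for every unit vector $a_B$,
$$\E\big[(\bar Z_B-\tilde Z_B)^2\big]^{1/2}\le\frac{M^{3/2}}{m}\,m_p .$$
\end{lem}
\end{proof}

\section{The blind case}\label{s:blind}

Now $\hat f_N$ is computed from $X_{O_N}$ itself, and the prediction uses a finite window $O_{p(N)}\subset O_N$. Put
$$S_p=\E\Big[\Big(\sum_{i\in O_p}X_i^2\Big)^2\Big]^{1/4}.$$

\begin{thm}\label{t:blind}
Under (A1), (A2) and (A3), whatever the dependence between $\hat f_N$ and $X$,
$$\mathcal R_{N,p(N)}\le\frac{\sqrt M}{m^{3/2}}\,S_{p(N)}\,r_N+\frac{M^{3/2}}{m}\,m_{p(N)} .$$
\end{thm}

Since $2\sqrt{mM}\le m+M$, the first constant is at most half of the constant $(m+M)/m^2$ in \cite[Theorem 2]{EL}. The second constant compares as before. Assumption (A3) is not listed in that theorem, but it is used in its proof and cannot be dropped (Section~\ref{s:compl}).

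The Gaussian bound $\E[X_i^2X_j^2]\le3M^2$ gives $S_p\le3^{1/4}(M\,\sharp O_p)^{1/2}$. On $\mathbb Z^2$, with $G_p=[-p,p]^2$ and $r_N=O(1/N)$, the choice $p(N)=\lfloor\sqrt N\rfloor$ therefore recovers the rate $O(N^{-1/2})$ of \cite{EL}.

\begin{proof}
Lemma~\ref{l:bias} does not involve the estimator, so it still applies. Lemma~\ref{l:var} is replaced by the following one, also proved in the Appendix.

\begin{lem}\label{l:blind}
Under (A1) and (A2), for every finite window $O_p$ and every unit vector $a_B$,
$$\E\big[(\bar Z_B-\hat Z_B)^2\big]^{1/2}\le\frac{\sqrt M}{m^{3/2}}\,S_p\,r_N .$$
\end{lem}
\end{proof}

\section{Appendix}

\subsection{Proofs of the lemmas}

Extend $a_B$ by zero to a unit vector $a\in l^2(G)$. For $V\subset O$ and $m\le g\le M$, we have $Z_B-P_{[X_V]}(g)Z_B=w^TX$, where the \emph{residual vector} $w$ equals $-\K_V(g)^{-1}\K_{VB}(g)a_B$ on $V$ and $a$ elsewhere. It satisfies the normal equations
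\begin{equation}\label{e:normal}
w=a\ \text{ outside } V,\qquad \K(g)w=0\ \text{ on } V .
\end{equation}
In particular $\langle a-w,\K(g)w\rangle=0$, so Pythagoras' theorem and \eqref{e:spec} give
$$m\|w\|_2^2\le\langle w,\K(g)w\rangle\le\langle a,\K(g)a\rangle\le M .$$
Also $\|e\|_2\le\|e\|_\Gamma/\sqrt m$ for every $e\in l^2(G)$. By the Cauchy--Schwarz inequality, it follows that for any residual vector $w$ and any bounded operator $T$,
\begin{equation}\label{e:key}
\|e\|_\Gamma^2=\langle e,Tw\rangle
\quad\Longrightarrow\quad
\|e\|_\Gamma\le\frac{\sqrt M}{m}\op{T}.
\end{equation}
Let $\tilde w$, $\bar w$, $\hat w$ be the residual vectors of $\tilde Z_B$, $\bar Z_B$, $\hat Z_B$.

\begin{proof}[Proof of Lemma~\ref{l:var}]
Let $h=\hat w-\bar w$, so that $\bar Z_B-\hat Z_B=h^TX$. By \eqref{e:normal}, $h$ is supported on $O_p$, where both $\Gamma\bar w$ and $\K(\hat f_N)\hat w$ vanish. Hence
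$$\|h\|_\Gamma^2=\langle h,\Gamma\hat w\rangle=\langle h,\K(f-\hat f_N)\hat w\rangle ,$$
and \eqref{e:key} gives, for every realization of the estimator,
\begin{equation}\label{e:path}
\|h\|_\Gamma\le\frac{\sqrt M}{m}\,\|f-\hat f_N\|_\infty .
\end{equation}
By independence, $\E[(h^TX)^2\mid Y]=\|h\|_\Gamma^2$. Square \eqref{e:path} and take expectations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:bias}]
Let $e=\tilde w-\bar w$, so that $\bar Z_B-\tilde Z_B=e^TX$. Let $D$ be multiplication by the cutoff
$$\varphi_i=\min\{1,\ m_p\,d_G(i,B)\},$$
with $\varphi_i=1$ if no path joins $i$ to $B$. Then $\varphi=0$ on $B$, $\varphi=1$ outside $G_p$, and $|\varphi_i-\varphi_j|\le m_p$ for $i\sim j$. Three facts follow from \eqref{e:normal}:
\begin{itemize}
\item $\Gamma e=0$ on $O_p$;
\item $e=D\tilde w$ outside $O_p$, since both sides vanish on $B$ and equal $\tilde w$ outside $G_p$;
\item $D\Gamma\tilde w=0$, since $\Gamma\tilde w$ is supported on $B$.
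\end{itemize}
Writing $[\Gamma,D]=\Gamma D-D\Gamma$, we obtain
\begin{equation}\label{e:id}
\|e\|_\Gamma^2=\langle\Gamma e,D\tilde w\rangle=\langle e,[\Gamma,D]\tilde w\rangle .
\end{equation}
The entries of $[A,D]$ are $A_{ij}(\varphi_j-\varphi_i)$, so $\op{[A,D]}\le m_p$ by \eqref{e:local}. By (A3), the series $\Gamma=\sum_kf_kA^k$ converges in norm. Since $[A^k,D]=\sum_{l=0}^{k-1}A^l[A,D]A^{k-1-l}$ and $\op{A}\le1$,
\begin{equation}\label{e:comm}
\op{[\Gamma,D]}\le\sum_kk|f_k|\,m_p\le M m_p .
\end{equation}
Apply \eqref{e:key} to \eqref{e:id}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:blind}]
Inequality \eqref{e:path} did not use independence. As $h$ is supported on $O_p$ and $\|h\|_2^2\le\|h\|_\Gamma^2/m$,
$$(\bar Z_B-\hat Z_B)^2\le\|h\|_2^2\sum_{i\in O_p}X_i^2
\le\frac M{m^3}\,\|f-\hat f_N\|_\infty^2\sum_{i\in O_p}X_i^2 .$$
By the Cauchy--Schwarz inequality, the right side has expectation at most $Mm^{-3}r_N^2S_p^2$.
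\end{proof}

\subsection{Remarks on the original statements}\label{s:compl}

Theorems~\ref{t:ind} and~\ref{t:blind} are now proved. It remains to justify what was said about the statements printed in \cite{EL}.\vskip .1in

\noindent\emph{An example.}
Take $G=\mathbb Z$, $B=\{0\}$ and $G_p=\{-p,\dots,p\}$, so that $m_p=1/(p+1)$. Here $A=(U+U^{-1})/2$, where $U$ is the shift, and the Chebyshev polynomials satisfy $T_n(A)=(U^n+U^{-n})/2$. Fix $p\ge1$ and $c>0$, and let
$$f=c\,(2+T_{p+1}),\qquad \hat f_N=f .$$
Then $c\le f\le3c$ on $\Sp(A)=[-1,1]$, and $r_N$ may be as small as we like. The variable $X_0$ is uncorrelated with $X_{O_p}$, so $\bar Z_B=0$. Its projection on the closed span of $X_O$ is at least as long as its projection on $X_{p+1}$. Therefore
$$\mathcal R_{N,p}^2\ge\frac{\operatorname{Cov}(X_0,X_{p+1})^2}{\operatorname{Var}(X_{p+1})}=\frac{(c/2)^2}{2c}=\frac c8 .$$
This example shows three things.
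\begin{itemize}
\item For $p=1$ and $c=16$, the density $f(x)=16(1+2x^2)$ satisfies (A1)--(A3) with $m=16$ and $M=64$. The risk is at least $\sqrt2$, while $C_4m_1=5/4$. So \eqref{e:EL} with $j=4$ is false in general.
\item The same density vanishes at $\pm\mathrm i/\sqrt2$, so the Taylor series of $1/f$ diverges at $1$. Hence the bound $\sum_kk|(1/f)_k|\le M/m^2$, on which the proof of \cite[Lemma 2]{EL} rests, does not follow from the assumptions. The proof above avoids this gap by expanding only $f$.
\item For $c=1$, (A1) and (A2) hold with $m=1$ and $M=3$ for every $p$, and the risk is at least $1/\sqrt8$. Without (A3), there is thus no bound $C(m,M)\,m_p$ for the bias term.
\end{itemize}\vskip .1in

\noindent\emph{Large windows.}
For a fixed $f$ satisfying (A1) and (A3), the bias term is $o(m_p)$. Together with Lemmas~\ref{l:var} and~\ref{l:blind}, this shows that both inequalities of \cite{EL} hold with the printed constant $C_4$, for any $m$ and $M$, as soon as $p$ is large enough.

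To prove the claim we may assume that all $m_p$ are positive, since otherwise the bias term is eventually zero by Lemma~\ref{l:bias}. Keep the notation of that lemma and put $\rho_i=d_G(i,B)$. From $D\Gamma\tilde w=0$ and \eqref{e:comm},
$$m\|D\tilde w\|_2\le\|\Gamma D\tilde w\|_2=\|[\Gamma,D]\tilde w\|_2\le Mm_p\|\tilde w\|_2 .$$
The vector $\tilde w$ does not depend on $p$, and $\varphi_i/m_p$ increases to $\rho_i$. Dividing by $m_p$ and using monotone convergence, we find that $\tilde w_i=0$ when $\rho_i=\infty$ and that $\sum_{\rho_i<\infty}\rho_i^2\tilde w_i^2<\infty$. Let $v=\tilde w\,\mathbf 1_{G\setminus G_p}$. Since $e=v$ outside $O_p$, we have $\|e\|_\Gamma^2=\langle\Gamma e,v\rangle\le\|e\|_\Gamma\|v\|_\Gamma$. Thus
$$\|e\|_\Gamma^2\le M\|v\|_2^2\le Mm_p^2\sum_{1/m_p\le\rho_i<\infty}\rho_i^2\tilde w_i^2=o(m_p^2).$$
This is uniform over unit vectors $a_B$, because $e$ is linear in $a_B$ and $B$ is finite.

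\end{document}
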